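\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Bootstrapped Ensembles Explore without Reward Perturbations:\\ Regret Bounds and Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bootstrapped ensemble trains each of its models on a random subsample of the data and acts greedily for a randomly chosen model. Existing regret bounds for related methods modify this recipe: they perturb the rewards, resample the history in every round, or aggregate the models optimistically. We prove that the recipe itself, with randomized priors, has $\sqrt n$ regret. In $d$-dimensional linear bandits with adaptive action sets and arbitrary bounded noise, $m\gtrsim d\log n$ models give regret $\tO(d^2\sqrt{n(1+d^2/m)})$. On a fixed action set, a warm start improves the leading term to $\tO(\sigma d^{3/2}\sqrt n)$, the rate of Thompson sampling, without knowledge of the noise level $\sigma$. We also prove a $\sqrt n$ bound for the tabular form of bootstrapped DQN. In the linear results, each model keeps an observation with probability about $1/d$. We show that for adaptive action sets this is the largest possible rate, up to logarithmic factors.
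\end{abstract}

\section{INTRODUCTION}

Bootstrapped ensembles are among the simplest ways to turn a regression method into an exploring agent. They were proposed as a substitute for Thompson sampling \citep{eckles}, became the basis of bootstrapped DQN \citep{osband16}, and are a standard baseline for contextual bandits \citep{bietti}.

The agent maintains $m$ models, called members. When an observation arrives, each member tosses a coin to decide whether to keep it, and this decision is never revisited. To act, the agent picks one member at random and follows it greedily. Resampling alone can fail, because a few unlucky rewards may mislead all members at once \citep{osband15,giro}. The usual remedy is to regularize each member toward its own random prior function \citep{osband18}. The resulting method needs no posterior, no bonus and no model of the reward noise.

Theory has concentrated on a relative of this method, ensemble sampling \citep{lu}, in which every member sees all the data with artificial noise added to the rewards. For linear bandits, \citet{janz24} proved regret $\tO(d^{5/2}\sqrt n)$ with $\mathcal O(d\log n)$ members. \citet{janz26} improved this to $\tO(d^{3/2}\sqrt n)$, the rate of Thompson sampling \citep{agrawal,abeille}, and \citet{hwang} obtained that rate with smaller ensembles. These proofs use two facts: the artificial noise has a prescribed variance, and all members share one Gram matrix. Both fail for the bootstrap. To our knowledge, it has remained open whether a bootstrapped ensemble with randomized priors has sublinear regret in linear bandits.

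\paragraph{Contributions.} We answer this question as follows.
\begin{itemize}
\item \textbf{Linear bandits.} The unmodified algorithm has regret $\tO(d^{5/2}\sqrt n)$ with $\tO(d)$ members and $\tO(d^2\sqrt n)$ with $\tO(d^2)$ members. The noise may be skewed, heteroscedastic or absent. On a fixed action set, a warm start and $\tO(d)$ members give the leading term $\tO(\sigma d^{3/2}\sqrt n)$ (Corollary~\ref{cor:rates}).
\item \textbf{Reinforcement learning.} In tabular episodic MDPs, members that are trained on their own value targets and followed for whole episodes achieve $\sqrt n$ regret (Theorem~\ref{thm:rl}).
\item \textbf{Sensitivity.} Our linear bounds use a sampling rate $p=\widetilde\Theta(1/d)$. If $p\ge C\log(2m)/d$, the regret can be linear for every choice of prior scale and regularization (Theorem~\ref{thm:lower}). In high dimension this includes the customary choice $p=1/2$.
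\end{itemize}

\section{PRELIMINARIES}

We write $|x|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The letters $C,c$ denote positive universal constants that may change from line to line. The universal constant $C_0$ is chosen last and sufficiently large, and $C,c$ do not depend on it.

\subsection{Martingale Inequalities}

Ville's inequality states that a nonnegative supermartingale $(\Pi_t)$ satisfies $\Pr(\sup_t\Pi_t\ge a)\le\E\Pi_0/a$. We also use the following standard bounds.

\begin{lemma}\label{lem:freedman}
Let $y\ge1$.
\begin{enumerate}
\item[(a)] If $Z_s\in[0,1]$ is adapted, then with probability at least $1-e^{-y}$, for all $t$,
\[\sum_{s\le t}\E[Z_s\mid\mathrm{past}]\le2\sum_{s\le t}Z_s+2y.\]
\item[(b)] Let $D_s$ be martingale differences with $|D_s|\le B$. Let $W_t$ be either $\sum_{s\le t}\E[D_s^2\mid\mathrm{past}]$ or $\sum_{s\le t}D_s^2$. With probability at least $1-Cne^{-y}$, for all $t\le n$,
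\[\Big|\sum_{s\le t}D_s\Big|\le C\big(\sqrt{yW_t}+By\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Ville's inequality and the bound $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$. For the first choice of $W_t$, part (b) is the inequality of \citet{freedman} applied at the variance levels $B^2,2B^2,\dots,nB^2$. The second choice follows by applying (a) to $D_s^2/B^2$.
\end{proof}

\begin{lemma}[\citealp{pinelis}]\label{lem:cosh}
If $h\in\R^d$ and $D$ is a centered random vector with $|D|\le1$, then $\E\cosh|h+D|\le e^{\E|D|^2}\cosh|h|$.
\end{lemma}
\begin{proof}
The Hessian of $\cosh|\cdot|$ at $h+sD$ is at most $\cosh|h+sD|\,I\preceq e^s\cosh|h|\,I$. Apply Taylor's formula and use $\int_0^1(1-s)e^s\,ds\le1$.
\end{proof}

\subsection{Bootstrapped Ensembles}

\paragraph{Environment.}
In round $t=1,\dots,n$, the learner sees a nonempty compact subset $\mathcal X_t$ of the unit ball of $\R^d$. This set may depend on the entire past, including the learner's earlier random draws. The learner plays $X_t\in\mathcal X_t$ and observes $Y_t=\ip{X_t}{\theta^*}+\eta_t$. We assume $|\theta^*|\le R$ for a known $R\ge1$, and $|\eta_t|\le1$. Conditionally on everything that precedes it, $\eta_t$ has mean zero and variance at most $\sigma^2\le1$. The learner does not know $\sigma$. The regret is
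\[\Reg_n=\sum_{t\le n}\max_{x\in\mathcal X_t}\ip{x-X_t}{\theta^*}.\]

\paragraph{Learner.}
Member $j$ has a prior $\zeta^j\sim\mathcal N(0,\tau^2I)$ and masks $w_t^j\sim\mathrm{Bernoulli}(p)$, all independent. The masks of round $t$ are drawn after $Y_t$ is observed. With $\kappa=1/p$, the estimate of member $j$ is
\begin{equation}\label{eq:fit}
\theta_t^j=\arg\min_\theta\ \kappa\sum_{s\le t}w_s^j\big(Y_s-\ip{X_s}{\theta}\big)^2+\lambda|\theta-\zeta^j|^2 .
\end{equation}
The factor $\kappa$ only normalizes $\lambda$. Algorithm~\ref{alg} is thus the method of \citet{osband18} for linear models.

\begin{algorithm}[ht]
\caption{Bootstrapped Ensemble with Randomized Priors}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} ensemble size $m$, sampling rate $p$, regularization $\lambda$, prior scale $\tau$
\State Draw $\zeta^1,\dots,\zeta^m$ and set $\theta_0^j=\zeta^j$
\For{$t=1,\dots,n$}
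\State Observe $\mathcal X_t$, then draw $J_t$ uniformly from $\{1,\dots,m\}$
\State Play $X_t\in\arg\max_{x\in\mathcal X_t}\ip{x}{\theta_{t-1}^{J_t}}$ and observe $Y_t$
\State Give $(X_t,Y_t)$ to each member independently with probability $p$, and update \eqref{eq:fit}
\EndFor
\end{algorithmic}
\end{algorithm}

The centered mask $\xi_t^j=\kappa w_t^j-1$ has mean zero and variance $v=\kappa-1$, and $|\xi_t^j|\le\kappa$. Define
\[
\Lambda_t=\lambda I+\sum_{s\le t}X_sX_s^\top,\qquad
E_t^j=\sum_{s\le t}\xi_s^jX_sX_s^\top,\qquad
G_t^j=\lambda(\zeta^j-\theta^*)+\kappa\sum_{s\le t}w_s^j\eta_sX_s .
\]
The normal equations of \eqref{eq:fit} read
\begin{equation}\label{eq:normal}
(\Lambda_t+E_t^j)(\theta_t^j-\theta^*)=G_t^j .
\end{equation}
Fix $\delta\in(0,1)$ and a number $L\ge\log(3dmn/\delta)$. The notation $\tO$ hides powers of $L$, and we take equality unless stated otherwise. Throughout Section~\ref{sec:main}, we set
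\[
\tau=16R,\qquad b=\lambda\tau,\qquad\beta^2=\kappa dL,\qquad\alpha^2=1+d^2L/m .
\]

\subsection{Prior Works on Exploration by Resampling}

For Bernoulli multi-armed bandits, \citet{giro} bound the regret of a bootstrap that adds pseudo-rewards and is redrawn in every round. \citet{wan} do the same for multiplier weights and sub-Gaussian rewards. Both papers study structured versions of their algorithms empirically. \citet{wu} treat linear bandits by applying fresh Gaussian multipliers to the residuals of a single estimator.

Another line of work aggregates the ensemble optimistically. \citet{cassel} split the samples of each arm into batches and use the most optimistic batch, which shows that small subsamples can replace a bonus in multi-armed bandits. In tabular MDPs, \citet{tiapkin22,tiapkin23} take a quantile or a maximum of randomly reweighted estimates inside each Bellman backup. \citet{russo} analyzes value iteration with fresh Gaussian perturbations.

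\textbf{Our Contribution.} We analyze permanent masks, unperturbed rewards and a randomly selected member. From \citet{janz24,janz26} we take the plan of proving, through a net of directions, that a constant fraction of the members is always optimistic. The passage from optimism to regret goes back to \citet{agrawal} and \citet{abeille}. Two steps are specific to the bootstrap. First, the spread created by the masks and the error shared by all members are governed by the same realized variance, so no lower bound on the noise is needed. Second, for most members, the effect of having their own Gram matrix is a term in \eqref{eq:normal} whose Euclidean norm grows only polylogarithmically with $n$. A fixed random prior can therefore dominate it in all rounds.

\section{Proposed Analysis}\label{sec:main}

\subsection{Comparing the Masks with Gaussian Noise}

The members are dependent, because they influence the data. Within one round, however, their masks are independent. This lets us carry out the replacement argument of \citet{lindeberg} inside a product over members.

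\begin{lemma}\label{lem:exceed}
There is a universal $\varepsilon\in(0,1)$ with the following property. Let $g^1,\dots,g^m$ be independent standard normal variables drawn at time zero. Let $c_t$ be determined before the masks of round $t$, with $\kappa|c_t|\le\varepsilon b$. Put
\[M_t^j=bg^j+\sum_{s\le t}\xi_s^jc_s,\qquad\Gamma_t=b^2+v\sum_{s\le t}c_s^2 .\]
With probability at least $1-(n+1)e^{-m/100}$, for every $0\le t\le n$, at least $m/10$ members satisfy $M_t^j\ge\frac12\sqrt{\Gamma_t}$.
\end{lemma}
\begin{proof}
Fix a smooth $f:\R\to[\frac12,1]$ that equals $1$ on $(-\infty,\frac12]$ and $\frac12$ on $[1,\infty)$. For a standard normal $g$, let $U(x,r)=\E f(x+\sqrt r\,g)$. Then
\[U\ge\tfrac12,\qquad|\partial_x^3U|\le C,\qquad|U(x,r)-f(x)|\le Cr .\]
The variables $\xi_t^j$ and $\sqrt v\,g$ have the same first two moments, and their third absolute moments are at most $2\kappa v$. Hence, if $\kappa|y|\le\varepsilon$, Taylor's formula gives
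\begin{equation}\label{eq:swap}
\E\,U(x+y\xi_t^j,r)\le U(x,r+vy^2)+C\varepsilon vy^2\le U(x,r+vy^2)\,e^{C_1\varepsilon vy^2}
\end{equation}
for a universal $C_1$.

Fix a level $\Gamma\ge b^2$. Define
\[
\Pi_t=e^{-C_1\varepsilon m\Gamma_t/\Gamma}\prod_{j=1}^mU\Big(\frac{M_t^j}{\sqrt\Gamma},\,1-\frac{\Gamma_t}{\Gamma}\Big)
\]
if $\Gamma_t\le\Gamma$, and $\Pi_t=0$ otherwise. Condition on everything before the masks of round $t$. Then $\Gamma_t$ is fixed and the $m$ factors are independent. By \eqref{eq:swap} with $y=c_t/\sqrt\Gamma$, the process $\Pi_t$ is a supermartingale. Moreover,
\[\E\Pi_0\le(\E f(g))^m\le\big(1-\tfrac12\Pr(g\ge1)\big)^m\le e^{-0.082m}.\]
By Ville's inequality, $\sup_t\Pi_t<e^{-0.072m}$ except with probability $e^{-m/100}$. Take a union bound over the levels $\Gamma=b^2(1+k\varepsilon)$, $k=0,\dots,n$.

Since $b^2\le\Gamma_t\le b^2(1+n\varepsilon)$, for each $t$ one of these levels satisfies $0\le1-\Gamma_t/\Gamma\le\varepsilon$. Suppose that fewer than $m/10$ members have $M_t^j\ge\frac12\sqrt{\Gamma_t}$. All other members have $f(M_t^j/\sqrt\Gamma)=1$. For small enough $\varepsilon$, this gives $\Pi_t\ge2^{-m/10}e^{-C\varepsilon m}\ge e^{-0.072m}$, a contradiction.
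\end{proof}

For $u\in\R^d$, define the realized variance
\[\Gamma_t(u)=b^2|u|^2+v\sum_{s\le t}\eta_s^2\ip{u}{X_s}^2 .\]
The next three results hold for any adapted choice of actions.

\begin{proposition}\label{prop:first}
Suppose $m\ge C_0dL$, $\kappa\ge C_0dL$ and $b\ge C_0\kappa$. With probability at least $1-\delta/4$, we have $\max_j|\zeta^j|\le C\tau\sqrt{d+L}$, and for all $0\le t\le n$ and $u\in\R^d$, at least $m/10$ members satisfy
\[\ip{u}{G_t^j}\ge\tfrac14\sqrt{\Gamma_t(u)} .\]
\end{proposition}
\begin{proof}
The bound on the priors is Gaussian concentration. By homogeneity, assume $|u|=1$. Since $\kappa\le b$, both $\ip{u}{G_t^j}$ and $\sqrt{\Gamma_t(u)}$ are Lipschitz in $u$ with constant $Cb(n+d+L)$. Hence there is a fixed net of the sphere, of size $e^{CdL}$, such that moving $u$ to the nearest net point changes each of them by at most $b/16$.

For $u$ in the net, put $c_s=\eta_s\ip{u}{X_s}$ and $g^j=\ip{u}{\zeta^j}/\tau$. In the notation of Lemma~\ref{lem:exceed},
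\[\ip{u}{G_t^j}=M_t^j+\sum_{s\le t}c_s-\lambda\ip{u}{\theta^*}.\]
Apply that lemma, and Lemma~\ref{lem:freedman}(b) with $y=CdL$, at every net point. With the stated probability, at least $m/10$ members have $M_t^j\ge\frac12\sqrt{\Gamma_t(u)}$, and
\[
\Big|\sum_{s\le t}c_s\Big|\le C\Big(dL\sum_{s\le t}c_s^2\Big)^{1/2}+CdL\le C\Big(\sqrt{\frac{dL}{v}}+\frac{dL}{b}\Big)\sqrt{\Gamma_t(u)}\le\frac{\sqrt{\Gamma_t(u)}}{16}.
\]
Also $\lambda|\ip{u}{\theta^*}|\le b/16\le\sqrt{\Gamma_t(u)}/16$. This proves the claim on the net with the constant $3/8$. Passing to the whole sphere loses at most $b/8\le\sqrt{\Gamma_t(u)}/8$.
\end{proof}

\subsection{Controlling the Gram Matrices of the Members}

If $E_t^j$ were zero, Proposition~\ref{prop:first} and \eqref{eq:normal} would already give optimism. We first bound $E_t^j$ in all directions.

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta/4$, for all $j$, all $t\le n$ and all $z\in\R^d$,
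\[
|E_t^jz|\le C\big(\beta\|z\|_{\Lambda_t}+\beta^2|z|\big),\qquad
\Big|\kappa\sum_{s\le t}w_s^j\eta_s\ip{z}{X_s}\Big|\le C\big(\sigma\beta\|z\|_{\Lambda_t}+\beta^2|z|\big).
\]
\end{lemma}
\begin{proof}
Let $u,z$ belong to a $1/n$-net of the sphere. The martingale differences $\xi_s^j\ip{u}{X_s}\ip{z}{X_s}$ and $\kappa w_s^j\eta_s\ip{z}{X_s}$ are bounded by $\kappa$. Their conditional variances are at most $\kappa\ip{z}{X_s}^2$ and $\kappa\sigma^2\ip{z}{X_s}^2$. Apply Lemma~\ref{lem:freedman}(b) with $y=CdL$, and take a union bound over $u,z,j$. Passing from the net to the sphere changes the sums by at most $2\kappa\le2\beta^2$, and changes $(\sum_s\ip{z}{X_s}^2)^{1/2}$ by at most $1$.
\end{proof}

In the direction $\Lambda_t^{-1}\zeta^j$, most members satisfy a better bound. The reason is that all $m$ of these directions depend on the data through one $d\times d$ matrix.

\begin{lemma}\label{lem:prior}
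Fix $\mu\ge\alpha^2\kappa$. With probability at least $1-\delta/4$, for every $t\le n$ with $\Lambda_t\succeq\mu I$, all but at most $m/20$ members satisfy
\[|E_t^j\Lambda_t^{-1}\zeta^j|\le C\alpha\sqrt{\kappa/\mu}\;|\zeta^j| .\]
\end{lemma}
\begin{proof}
The set of symmetric $W\succeq\mu I$ with $\|W-\lambda I\|_{\rm op}\le n$ contains a $1/n$-net, in operator norm, of size $e^{Cd^2L}$. Fix $W$ in this net and put $z^j=W^{-1}\zeta^j/|\zeta^j|$. Then $|z^j|\le1/\mu$ and $\|z^j\|_W^2\le1/\mu$.

The martingale $N_t^j=\alpha\sqrt{\mu/\kappa}\,E_t^jz^j$ has increments of norm at most $\alpha\sqrt{\kappa/\mu}\le1$. Their conditional second moments are at most $\alpha^2\mu\ip{X_t}{z^j}^2$, and they are conditionally independent across $j$. By Lemma~\ref{lem:cosh},
\[\prod_{j=1}^m\cosh|N_t^j|\;\exp\Big(-\alpha^2\mu\sum_{s\le t}\ip{X_s}{z^j}^2\Big)\]
is a supermartingale that starts at $1$. Ville's inequality and a union bound show that, with the stated probability, for all $W$ in the net and all $t$,
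\[\sum_j|N_t^j|\le m\log2+\alpha^2\mu\sum_j\|z^j\|_{\Lambda_t}^2+Cd^2L .\]

Choose $W$ within $1/n$ of $\Lambda_t$. Then $\Lambda_t\preceq2W$, so the right side is at most $C\alpha^2m$. By Markov's inequality, all but at most $m/20$ members have $|E_t^jz^j|\le C\alpha\sqrt{\kappa/\mu}$. Finally,
\[\|E_t^j(\Lambda_t^{-1}-W^{-1})\|_{\rm op}\le\kappa n\cdot\frac1{n\mu^2}\le\sqrt{\kappa/\mu}.\qedhere\]
\end{proof}

\subsection{Regret in Linear Bandits}

We allow an optional warm start: the first $n_0\ge0$ actions may be chosen by any rule, and their observations are masked as usual. The unmodified algorithm is the case $n_0=0$, $\mu=\lambda$.

\begin{theorem}\label{thm:main}
Let $\mu$ be a number such that $\Lambda_{n_0}\succeq\mu I$ almost surely. Suppose that
\[\lambda\ge1,\qquad m\ge C_0dL,\qquad\kappa\ge C_0dL,\qquad b\ge C_0\beta^2,\qquad\mu\ge C_0\alpha^2\beta^2 .\]
Then, with probability at least $1-\delta$,
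\[\Reg_n\le\Reg_{n_0}+C\Big(\sigma\beta+b\sqrt{\frac{d+L}{\mu}}\Big)\sqrt{dnL}.\]
\end{theorem}
\begin{proof}
Work on the events of Proposition~\ref{prop:first} and Lemmas~\ref{lem:uniform} and~\ref{lem:prior}. Fix $t\ge n_0$ and a member $j$, and drop these indices. Write $\Delta=\theta-\theta^*$ and $G=\lambda\zeta+r$.

\emph{Accuracy.} Since $|z|\le\|z\|_\Lambda/\sqrt\mu$ and $\mu\ge C_0\beta^2$, Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:E}
|Ez|\le C\beta\|z\|_\Lambda\quad\text{for all }z,\qquad\|r\|_{\Lambda^{-1}}\le C\big(\sigma\beta+b/\sqrt\mu\big).
\end{equation}
The second bound also uses $\lambda R\le b$ and $\beta^2\le b$. In particular,
\[|z^\top Ez|\le C\beta\|z\|_\Lambda^2/\sqrt\mu\le\tfrac12\|z\|_\Lambda^2 .\]
Thus $\Lambda+E\succeq\Lambda/2$, and
\begin{equation}\label{eq:inv}
\|(\Lambda+E)^{-1}y\|_\Lambda\le2\|y\|_{\Lambda^{-1}}\quad\text{for all }y .
\end{equation}
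By \eqref{eq:normal}, every member satisfies
\begin{equation}\label{eq:rho}
\|\Delta\|_\Lambda\le\rho:=C\Big(\sigma\beta+b\sqrt{(d+L)/\mu}\Big).
\end{equation}

\emph{Optimism.} Put $z=\Lambda^{-1}\zeta$. By Lemma~\ref{lem:prior} and $d+L\le2dL$, all but at most $m/20$ members satisfy $\lambda|Ez|\le Cb\alpha\beta/\sqrt\mu$. Equation \eqref{eq:normal} can be rewritten as
\[\Delta=\lambda z+(\Lambda+E)^{-1}(r-\lambda Ez).\]
For these members, \eqref{eq:E} and \eqref{eq:inv} give
\[
|E\Delta|\le\lambda|Ez|+C\beta\Big(\|r\|_{\Lambda^{-1}}+\frac{\lambda|Ez|}{\sqrt\mu}\Big)\le C\beta^2+\frac{Cb\alpha\beta}{\sqrt\mu}\le\frac b4 .
\]
Now let $x\in\R^d$ be arbitrary and put $u=\Lambda^{-1}x$. By \eqref{eq:normal} and Proposition~\ref{prop:first}, at least $m/10-m/20=m/20$ members satisfy
\begin{equation}\label{eq:opt}
\ip{x}{\Delta}=\ip{u}{G}-\ip{u}{E\Delta}\ge\tfrac14\sqrt{\Gamma_t(u)}-\tfrac14b|u|\ge0 .
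\end{equation}

\emph{Regret.} Consider a round $t>n_0$. Let $x^*$ be an optimal action and $x^j$ the greedy action of member $j$. Write $\theta^j=\theta_{t-1}^j$ and $\omega_j=\|x^j\|_{\Lambda_{t-1}^{-1}}\le1$. If member $i$ satisfies \eqref{eq:opt} for $x^*$, then \eqref{eq:rho} gives, for every $j$,
\[
\ip{x^*}{\theta^*}\le\ip{x^i}{\theta^i}\le\ip{x^i}{\theta^j}+2\rho\omega_i\le\ip{x^j}{\theta^j}+2\rho\omega_i\le\ip{x^j}{\theta^*}+\rho\omega_j+2\rho\omega_i .
\]
Averaging over such $i$, the regret of the round is at most $\rho\omega_{J_t}+40\rho\cdot\frac1m\sum_i\omega_i$.

The average $\frac1m\sum_i\omega_i$ is the conditional mean of $\omega_{J_t}=\|X_t\|_{\Lambda_{t-1}^{-1}}$. By Azuma's inequality, their sums over $t$ differ by at most $C\sqrt{nL}$, with probability at least $1-\delta/4$. The elliptical potential lemma \citep{abbasi} states that
\[\sum_{t\le n}\|X_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+n/d)\]
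when $\lambda\ge1$ and $|X_t|\le1$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $|\theta^*|\le1$, $m\ge C_0dL$ and $p=1/(C_0dL)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} with $\tau=16$, $\lambda=C_0\alpha^2\beta^2$ and no warm start satisfies
\[\Reg_n=\tO\Big(d^2\sqrt{n\,(1+d^2/m)}\Big).\]
\item[(b)] If the action set is fixed, there are a linear change of coordinates, a warm start and parameters $\lambda,\tau$, none depending on $\sigma$, for which
\[\Reg_n=\tO\big(\sigma d^{3/2}\sqrt n+d^{7/3}n^{1/3}+d^4\big).\]
In particular, $\Reg_n=\tO(d^{3/2}\sqrt n+d^4)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\beta=\tO(d)$. Part (a) is Theorem~\ref{thm:main} with $R=1$, $n_0=0$ and $\mu=\lambda$.

For (b), we may assume that the action set spans $\R^d$, by restricting to its span. The Kiefer--Wolfowitz theorem \citep[Theorem~21.1]{lattimore} gives a distribution $\nu$ on at most $d^2$ actions whose second moment matrix $\Sigma$ satisfies $\|x\|_{\Sigma^{-1}}^2\le d$ for every action $x$. Replace $x$ by $(d\Sigma)^{-1/2}x$ and $\theta^*$ by $(d\Sigma)^{1/2}\theta^*$. The actions remain in the unit ball, $\nu$ has second moment $I/d$, and we may take $R=\sqrt d$.

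Play each $x$ in the support of $\nu$ exactly $\lceil d\mu\,\nu(x)\rceil$ times. Then $\Lambda_{n_0}\succeq\mu I$ and $\Reg_{n_0}\le2(d\mu+d^2)$. Choose $\lambda$ so that $b=C_0\beta^2$, which gives $\lambda\ge1$. Take $\mu=C_0\alpha^2\beta^2+d^{4/3}n^{1/3}$. Theorem~\ref{thm:main} yields
\[\Reg_n=\tO\big(d\mu+\sigma d^{3/2}\sqrt n+d^3\sqrt{n/\mu}\big).\]
Since $\alpha^2\le1+d$, this is the first claim. The second follows from $d^{7/3}n^{1/3}=(d^{3/2}\sqrt n)^{2/3}(d^4)^{1/3}$.
\end{proof}

\begin{remark}
The condition $m\ge C_0dL$ is met by an ensemble of size $\mathcal O(d\log(3dn/\delta))$. For this size $mp=\mathcal O(1)$, so an observation updates a constant number of members on average. Training the whole ensemble then takes $\mathcal O(d^2)$ expected time per round, as for a single ridge regression.
\end{remark}

\subsection{Extension to Episodic Reinforcement Learning}

Consider an MDP with $S$ states, $A$ actions and horizon $H$. At a triple $x=(h,s,a)$, the reward $r\in[0,1/H]$ and the next state $s'$ are drawn from an unknown law. Let $P_x$ be the law of $s'$. Write $V_h^\pi$ and $Q^\pi$ for the value functions of a deterministic policy $\pi$, and fix a policy $\pi^*$ that is optimal from every state. There are $n$ episodes, whose initial states $s_1$ may depend on the past. The regret of an episode played with $\pi$ is $V_1^{\pi^*}(s_1)-V_1^\pi(s_1)$.

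Member $j$ has independent priors $\zeta^j(x)\sim\mathcal N(0,\tau^2)$ and keeps each transition with probability $p$. Before each episode, it solves \eqref{eq:fit} with one-hot features and its own value targets. That is, with $V_{H+1}^j=0$,
\begin{equation}\label{eq:vi}
Q^j(x)=\frac{\lambda\zeta^j(x)+\kappa\sum_iw_i^j\big(r_i+V_{h+1}^j(s_i')\big)}{\lambda+\kappa\sum_iw_i^j},\qquad V_h^j(s)=\max_aQ^j(h,s,a),
\end{equation}
where $i$ ranges over the past visits to $x$. After seeing $s_1$, the agent draws a member $j$ uniformly and follows its greedy policy $\pi^j$ for the whole episode. This is the tabular, exactly fitted form of bootstrapped DQN with randomized priors.

\begin{theorem}\label{thm:rl}
Let $d=SH$ and $L=\log(3mnSAH^2/\delta)$. Take $m\ge C_0dL$, $\kappa=C_0dL$, $\tau=16\sqrt d$ and $\lambda=C_0\kappa d^2L^2$. With probability at least $1-\delta$, the total regret is
\[\tO\big(HS^{3/2}\sqrt{An}+A(SH)^{9/2}\big).\]
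\end{theorem}
\begin{proof}
Let $V^{j,\pi}$ be defined by \eqref{eq:vi} with the maximum replaced by the action $\pi_h(s)$. The weights in \eqref{eq:vi} are nonnegative, so $V^j=V^{j,\pi^j}\ge V^{j,\pi}$ for every $\pi$. At the start of an episode, let $k(x)$ be the number of visits to $x$, and put $N(x)=\lambda+k(x)$. Dropping the index $j$, define
\[
\eta_i^\pi=r_i+V_{h+1}^\pi(s_i')-Q^\pi(x),\qquad
F^\pi(x)=\lambda\big(\zeta(x)-Q^\pi(x)\big)+\kappa\sum_iw_i\eta_i^\pi .
\]
Let $\sigma_\pi^2(x)$ be the variance of $\eta^\pi$ at $x$, and let $\Gamma(x)=b^2+v\sum_i(\eta_i^{\pi^*})^2$.

\emph{Concentration.} With probability at least $1-\delta/4$, the following hold for all episodes, members, $x$, $s'$, $\pi$ and $\epsilon\in(0,1]$:
\begin{align}
|\zeta(x)|&\le C\tau\sqrt L,\label{r1}\\
\Big|\sum_i\big(\kappa w_i\mathbf 1\{s_i'=s'\}-P_x(s')\big)\Big|&\le\epsilon k(x)P_x(s')+C\kappa L/\epsilon,\label{r2}\\
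|F^{\pi^*}(x)|&\le C\sqrt{L\,\Gamma(x)},\label{r3}\\
|F^\pi(x)|&\le C\big(\sigma_\pi(x)\sqrt{\kappa SL\,N(x)}+b\sqrt L\big).\label{r4}
\end{align}
Here \eqref{r1} is a Gaussian tail bound. For \eqref{r2}, apply Lemma~\ref{lem:freedman}(b) with $y=CL$, and then the AM--GM inequality. For \eqref{r3}, apply the lemma to $\sum_i\xi_i\eta_i^{\pi^*}$ with the conditional variance given the transitions, and to $\sum_i\eta_i^{\pi^*}$ with the realized variance. For \eqref{r4}, apply it with $y=CSL$ to every function in a $1/n$-net of $[0,1]^S$, in place of $V_{h+1}^\pi$. The additive terms in the last two bounds, including the error from the net, are at most $C\kappa SL\le Cb$.

\emph{Error expansion.} Fix $\pi$ and let $e_h=V_h^{j,\pi}-V_h^\pi$. Since \eqref{eq:vi} is a convex combination, \eqref{r1} gives $|e_h|\le C\tau\sqrt L$. For $x=(h,s,\pi_h(s))$, rearranging the recursion gives
\begin{equation}\label{eq:rec}
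N(x)e_h(s)=F^\pi(x)+k(x)P_xe_{h+1}+Z(x),
\end{equation}
where
\[Z(x)=\sum_i\big(\kappa w_ie_{h+1}(s_i')-P_xe_{h+1}\big)-e_h(s)\sum_i\xi_i .\]
Summing \eqref{r2} over $s'$, once with weights $|e_{h+1}(s')|$ and once with unit weights, we obtain
\begin{equation}\label{eq:Z}
|Z(x)|\le\epsilon k(x)\big(P_x|e_{h+1}|+|e_h(s)|\big)+Z_0,\qquad Z_0=C\kappa S\tau L^{3/2}/\epsilon .
\end{equation}

Run $\pi$ from $s_1$ in the true MDP, and kill the trajectory after each visited triple $x$ with probability $\lambda/N(x)$. Let $q(x)$ be the probability that it visits $x$, and put $u(x)=q(x)/N(x)$. The vector $u$ has at most $d$ nonzero entries and is the same for all members. Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
e_1(s_1)=\sum_xu(x)\big(F^\pi(x)+Z(x)\big).
\end{equation}
Unrolling it from layer $h$ with absolute values gives
\[\sum_sq(h,s,\pi_h(s))\,|e_h(s)|\le T:=\sum_xu(x)\big(|F^\pi(x)|+|Z(x)|\big).\]
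Hence \eqref{eq:Z} implies $\sum_xu(x)|Z(x)|\le2\epsilon HT+Z_0\|u\|_1$. As in \citet{azar}, we absorb the self-referential term. For $\epsilon\le1/(4H)$,
\begin{equation}\label{eq:absorb}
\sum_xu(x)|Z(x)|\le4\epsilon H\sum_xu(x)|F^\pi(x)|+2Z_0\|u\|_1 .
\end{equation}
Take $\epsilon=c/(H\sqrt{dL})$ with $c$ small. Then $Z_0\sqrt d/b\le C\kappa d^2L^2/\lambda\le1/16$.

\emph{Optimism.} Let $\pi=\pi^*$. View the $nH$ transitions as a data stream in $\R^d$, with one coordinate for each triple $(h,s,\pi_h^*(s))$. The feature of a transition is the indicator of its triple, or zero if its action is not the one chosen by $\pi^*$. Its noise is $\eta^{\pi^*}\in[-1,1]$. The parameter is the restriction of $Q^{\pi^*}$, which has norm at most $R=\sqrt d$.

For this stream, $G^j$ is the vector $F^{\pi^*}$, and the realized variance is $\Gamma(u)=\sum_xu(x)^2\Gamma(x)$. By Proposition~\ref{prop:first}, with probability at least $1-\delta/4$, in every episode at least $m/10$ members satisfy $\sum_xu(x)F^{\pi^*}(x)\ge\frac14\sqrt{\Gamma(u)}$. By \eqref{r3} and the Cauchy--Schwarz inequality,
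\[\sum_xu(x)|F^{\pi^*}(x)|\le C\sqrt{dL\,\Gamma(u)},\qquad\|u\|_1\le\sqrt{d\,\Gamma(u)}/b .\]
So each term on the right of \eqref{eq:absorb} is at most $\frac18\sqrt{\Gamma(u)}$. By \eqref{eq:unroll}, these members are optimistic:
\[V_1^j(s_1)\ge V_1^{j,\pi^*}(s_1)\ge V_1^{\pi^*}(s_1).\]

\emph{Regret.} Let $W(\pi)=\E_\pi\sum_h1/N(x_h)$, where $(x_h)$ is a trajectory of $\pi$ from $s_1$. The quantity $\E_\pi\sum_h\sigma_\pi^2(x_h)$ is the variance of the return, so it is at most $1$. Also, $q(x)$ is at most the probability that $\pi$ visits $x$. Therefore \eqref{r4}, \eqref{eq:unroll}, \eqref{eq:absorb} and the Cauchy--Schwarz inequality give, for all $j$ and $\pi$,
\[|V_1^{j,\pi}(s_1)-V_1^\pi(s_1)|\le\omega(\pi):=C\Big(\sqrt{\kappa SL\,W(\pi)}+b\sqrt L\,W(\pi)\Big).\]
If member $i$ is optimistic, then at $s_1$, for every $j$,
\[
V_1^{\pi^*}\le V_1^{i,\pi^i}\le V_1^{j,\pi^i}+2\omega(\pi^i)\le V_1^{j,\pi^j}+2\omega(\pi^i)\le V_1^{\pi^j}+\omega(\pi^j)+2\omega(\pi^i).
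\]
Thus an episode played with member $J$ has regret at most $\omega(\pi^J)+\frac{20}m\sum_i\omega(\pi^i)$.

The realized sums $\sum_h1/N(x_h)$ lie in $[0,1]$, and their total over all episodes is at most $CSAHL$. Both $W(\pi^J)$ and $\frac1m\sum_iW(\pi^i)$ are conditional means of these sums, taken after and before drawing $J$. By Lemma~\ref{lem:freedman}(a), both also total at most $CSAHL$, with probability at least $1-\delta/4$. A final application of the Cauchy--Schwarz inequality bounds the regret by
\[C\sqrt{\kappa SL\cdot n\cdot SAHL}+Cb\sqrt L\cdot SAHL .\]
Substituting $\kappa=\tO(SH)$ and $b=\tO((SH)^{7/2})$ proves the theorem.
\end{proof}

\section{SENSITIVITY TO THE SAMPLING RATE}

Corollary~\ref{cor:rates} uses a sampling rate far below the customary $1/2$. A small rate plays the role of variance inflation in Thompson sampling, whose necessity was shown by \citet{hamidi}. The next theorem gives the analogous statement for the bootstrap.

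\begin{theorem}\label{thm:lower}
There is a universal $C$ with the following property. Suppose $pd\ge C\log(2m)$, and let $\lambda>0$ and $\tau\ge0$ be arbitrary. Let $N$ be an odd integer with $N\ge C\big(d^2m(1+\lambda)(1+\tau)\big)^4$. There is an environment with $|\theta^*|\le1$ in which, with probability at least $1/2$, Algorithm~\ref{alg} satisfies
\[\Reg_n\ge\frac{n-dN}{40}\sqrt{\frac dN}\qquad\text{for all }n\ge dN .\]
\end{theorem}
\begin{proof}
Let every coordinate of $\theta^*$ equal $a=0.1/\sqrt N$, and let the noise consist of independent uniform signs. For each $i\le d$, offer only the basis vector $\mathbf e_i$ for $N$ rounds. Let $T_i$, $K_i^j$ and $D_i^j$ be the sums of $\eta_s$, $\xi_s^j$ and $\xi_s^j\eta_s$ over those rounds. Coordinate $i$ of member $j$ is then
\[\theta_i^j=\frac{\lambda\zeta_i^j+a(N+K_i^j)+T_i+D_i^j}{\lambda+N+K_i^j}.\]
The three sums are centered, with variances at most $\kappa N\le dN$. By Chebyshev's inequality and the choice of $N$, with probability at least $0.9$, for all $i,j$, they are at most $N^{5/8}$ in absolute value and $|\lambda\zeta_i^j|\le N^{1/4}$. Since also $\lambda\le N^{5/8}$, on this event
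\begin{equation}\label{eq:lb}
N\theta_i^j=0.1\sqrt N+T_i+D_i^j+\mathcal O(N^{1/4}),
\end{equation}
with a universal implied constant.

Let $I=\{i:T_i<0\}$. Khintchine's inequality gives $\E|T_i|\ge\sqrt{N/2}$, so $\E\min(T_i,0)\le-0.35\sqrt N$. The hypothesis forces $d$ to be large. By Chebyshev's inequality, with probability at least $0.9$,
\[|I|\ge d/4\qquad\text{and}\qquad\sum_{i\in I}T_i\le-0.3\,d\sqrt N .\]
Given the noise, $\sum_{i\in I}D_i^j$ is a sum of independent centered terms, each bounded by $\kappa$, with total variance at most $\kappa dN$. By Bernstein's inequality, it exceeds $0.1\,d\sqrt N$ with probability at most $e^{-cpd}\le1/(10m)$.

Summing \eqref{eq:lb} over $I$, we conclude that with probability at least $0.7$, we have $|I|\ge d/4$ and every member assigns a negative value to $x=d^{-1/2}\sum_{i\in I}\mathbf e_i$. From now on, offer the action set $\{0,x\}$. Every member plays $0$, and observations at $0$ change no estimate. Each such round costs $\ip{x}{\theta^*}\ge\sqrt{d/N}/40$.
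\end{proof}

In particular, suppose that $m$, $\lambda$ and $\tau$ are polynomial in $d$ and $\log n$, and that $n$ exceeds a large enough polynomial in $d$. Then any rate $p\ge C\log(2m)/d$ incurs regret $n/\mathrm{poly}(d,\log n)$ in some environment. The rate in Corollary~\ref{cor:rates}(a) is therefore the largest possible, up to logarithmic factors. The case $p=1$ shows that the random priors alone do not account for the upper bound.

\section{DISCUSSION}

We have shown that permanent random subsampling, together with a random prior, suffices for $\sqrt n$ regret in linear bandits and tabular MDPs. The two ingredients correspond to the two terms of Bernstein's inequality. The masks supply the variance term, at the scale of the noise that was actually observed. The prior supplies the range term and covers the differences between the members' Gram matrices.

Our results do not settle the best dependence on the dimension. Without a warm start, our bound exceeds that of Thompson sampling by a factor $\sqrt d$ for $\tO(d^2)$ members, and we do not know whether this gap is real. The tabular bound is not minimax optimal. The lower bound uses action sets that depend on past rewards, so larger sampling rates may suffice in more benign environments. We have not optimized the constants or run experiments. A natural next case is that of linear MDPs, where the fitted Bellman backup is no longer monotone.

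\end{document}
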